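\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newcommand{\proj}{\mathrm{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Top}{Top}

\title{A Short Analysis of Energy-Constrained Projection\\ via Equal Budget Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a deep neural network (DNN) under an energy budget by projected gradient steps requires a projection onto the networks that meet the budget. Yang, Zhu and Liu proved that this projection can be approximated efficiently: one can meet the budget with an error no larger than the optimum for a budget smaller by a factor $1+O(\epsilon)$. This paper gives a half-page proof of their theorem. We cut the budget into equal shares, distribute the shares optimally among the layers, and let each layer keep the largest entries it can pay for. For $n$ parameters in $m$ layers, this gives the factor $1+\epsilon$ in time $O(n\log n+m^3/\epsilon^2)$, which is within the original bound. The proof needs no reduction to $0/1$ knapsack and allows arbitrary nondecreasing layer costs. We also give short proofs of their other two theorems on the projection, the knapsack reformulation and the greedy error bound.
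\end{abstract}

\section{Introduction}

A DNN that runs on a battery must respect a limit on the energy of each inference. \citet{yang2019} enforce such a limit during training by following each gradient step with a projection onto the feasible networks. Their main theoretical claim is that this nonconvex projection can be approximated efficiently. It is made precise in three theorems: the projection is a $0/1$ knapsack problem, a greedy rule solves it up to an explicit error, and an approximation scheme solves it to any desired accuracy.

The third theorem holds most of the difficulty, and we treat it as the main one. Its original proof passes to the knapsack problem, inverts that problem, and groups the items by weight. It then rounds a step function for each group, merges truncated convolutions along a binary tree, repeats the construction at logarithmically many scales, and inverts the result. We ask: \emph{how much of this is needed if one works with the layers directly?}

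Very little is needed. Once a layer has its own budget, its projection is found exactly by sorting. The only decision left is how to divide the total budget. We allow only divisions into whole shares of a fixed size, and we optimize over these exactly. Any competing network fits into such a division at the price of at most one extra share per layer, and this is the whole error analysis.

The contributions are as follows.
\begin{itemize}
\item We prove the approximation theorem of \citet{yang2019} at full strength from one recursion and one rounding inequality, without using any outside result.
\item The same proof removes the ratio of the energy coefficients from the running time and covers every nondecreasing layer cost.
\item We prove the knapsack reformulation and the greedy bound in a few lines each, so that all three theorems are covered.
\end{itemize}

\section{Related Work}

\paragraph{Knapsack Approximation}
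Combining rounding with dynamic programming is classical, both for knapsack \citep{ibarra1975} and for its multiple-choice version \citep{chandra1976}. The elementary scheme that rounds each of the $n$ items takes time $O(n^2/\epsilon)$ here, which is too slow for the theorem. The proof of \citet{yang2019}, our closest predecessor, uses step functions in the manner of \citet{chan2018}. General schemes with running time $\tilde O(n+\epsilon^{-2})$ are now known \citep{chen2024,mao2024}, and \citet{chen2026} transfer any faster convolution algorithm to knapsack. These results do not need $m$ to be small, but their proofs are far longer. Charging one grid step for each merged group, as we do, also occurs inside this line of work, for instance in \citet{yang2019} and in Lemma~2.6 of \citet{chen2026}.

\paragraph{Layer-Wise Budget Allocation}
The algorithm closest to ours is SPDY \citep{frantar2022}. It discretizes a time budget and chooses layer sparsities from a fixed menu by dynamic programming, treating the discretization error as negligible next to timing noise. ROCKET \citep{ali2026} also optimizes over a fixed menu for each layer. Here the options of a layer are generated from the budget shares themselves, which gives a guarantee against all sparsity patterns. FALCON \citep{meng2024} treats a related projection by linear programming, with an error bound that depends on the instance.

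\paragraph{Resource Allocation}
Our recursion is the allocation recursion of \citet{bellman1957}. The idea of optimizing exactly over allocations of equal bundles is borrowed from the multi-unit auctions of \citet{dobzinski2010}. The greedy rule goes back to \citet{dantzig1957}, and we analyze it with the multiplier argument of \citet{everett1963}. None of these tools is new. Our contribution is the short route through them to the three theorems.

\section{Modeling the Energy Constraint}

Number the convolutional and fully connected layers $u=1,\dots,m$, so that $m=|U|+|V|$ in the notation of \citet{yang2019}. Layer $u$ has parameters $W^{(u)}\in\mathbb R^{n_u}$, and $n=\sum_u n_u$. When it has $j$ nonzero parameters, the layer uses energy $\alpha_4^{(u)}+c_u(j)$, where
\[
c_u(j)=\alpha_1^{(u)}\min(k,j)+\alpha_2^{(u)}\max(0,j-k)+\alpha_3^{(u)}j .
\]
The coefficients are nonnegative, $\alpha_1^{(u)}\le\alpha_2^{(u)}$, and $k$ is a positive integer. In particular, $c_u$ is nondecreasing and $c_u(0)=0$. With $C=\sum_u\alpha_4^{(u)}$, the networks that meet a budget $E$ form the set
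\[
\Omega(E)=\Big\{W \;\Big|\; C+\sum_u c_u\big(\|W^{(u)}\|_0\big)\le E\Big\}.
\]
Given $Z\in\mathbb R^n$, a projection $\proj_{\Omega(E)}(Z)$ is any solution of
\begin{equation}\label{eq:proj}
\min_{W\in\Omega(E)}\|W-Z\|^2 .
\end{equation}
Write $B=E-C$. We assume $B\ge0$, since otherwise $\Omega(E)$ is empty.

\paragraph{A Single Layer}
Index each layer so that $|Z^{(u)}_1|\ge|Z^{(u)}_2|\ge\cdots$, breaking ties once and for all. A vector with at most $j$ nonzero entries vanishes in at least $n_u-j$ positions, so
\begin{equation}\label{eq:tail}
\|W^{(u)}\|_0\le j
\quad\Longrightarrow\quad
\|W^{(u)}-Z^{(u)}\|^2\ge\sum_{i>j}\big(Z^{(u)}_i\big)^2 .
\end{equation}
Equality is attained by keeping the first $j$ entries of $Z^{(u)}$ and setting the others to zero.

\paragraph{Marginal Costs}
Let $A^{(u)}_j=c_u(j)-c_u(j-1)$. This equals $\alpha_1^{(u)}+\alpha_3^{(u)}$ for $j\le k$ and $\alpha_2^{(u)}+\alpha_3^{(u)}$ for $j>k$, so $A$ is the weight vector of \citet{yang2019}. To exclude trivial cases, assume that $n\ge2$ and $A\ne0$. Let $\min(A_+)$ be the least positive entry of $A$. Running times count arithmetic operations and comparisons.

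\section{Optimization}

We keep the original numbering of the three theorems. The Appendices contain the complete proofs. The symbol $\odot$ denotes the entrywise product.

\begin{theorem}\label{thm:knapsack}
Problem~\eqref{eq:proj} is equivalent to the knapsack problem
\begin{equation}\label{eq:knapsack}
\max_{\xi\in\{0,1\}^n}\langle Z\odot Z,\xi\rangle
\quad\text{s.t.}\quad \langle A,\xi\rangle\le B .
\end{equation}
The two optimal values add up to $\|Z\|^2$, and if $\xi^*$ solves~\eqref{eq:knapsack}, then $Z\odot\xi^*$ solves~\eqref{eq:proj}.
\end{theorem}

The greedy rule gives each of the $n$ items the density $d_j=Z_j^2/A_j$, with $d_j=\infty$ if $A_j=0$. It selects items in order of decreasing density and stops at the first one that does not fit in~\eqref{eq:knapsack}. Let $\tilde\xi$ be its selection, and put
\[
W''=Z\odot\tilde\xi,\qquad R(W'')=B-\langle A,\supp(W'')\rangle ,
\]
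where $\supp$ is the indicator vector of the nonzero entries. Let $\Top_i(d)$ be the $i$-th largest density, with the conventions $\Top_{n+1}(d)=0$ and $\infty\cdot0=0$.

\begin{theorem}\label{thm:greedy}
Suppose $A$ is rational, and let $\gcd(A)$ be the largest rational of which every entry of $A$ is an integer multiple. Then $W''\in\Omega(E)$ and
\[
\|W''-Z\|^2\le\|\proj_{\Omega(E)}(Z)-Z\|^2
+\Top_{\|W''\|_0+1}(d)\cdot\min\big(\max(A)-\gcd(A),\,R(W'')\big).
\]
\end{theorem}

The main theorem is achieved by Algorithm~\ref{alg:shares}. In it, $j_u(t)$ is the number of entries that layer $u$ can afford with $t$ shares, and $e_u(t)$ is the resulting error.

\begin{algorithm}[ht]
\caption{Projection by Equal Budget Shares.}\label{alg:shares}
\KwIn{$Z$, layer costs $c_u$, available energy $B$, accuracy $\epsilon$.}
Cut $B$ into $N=m+\lceil m/\epsilon\rceil$ shares of size $\delta=B/N$\;
For each layer $u$ and $t=0,\dots,N$, set $j_u(t)=\max\{0\le j\le n_u: c_u(j)\le t\delta\}$ and $e_u(t)=\sum_{i>j_u(t)}(Z^{(u)}_i)^2$\;
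Find integers $t_1,\dots,t_m\ge0$ that minimize $\sum_u e_u(t_u)$ subject to $\sum_u t_u\le N$\;
Return $W'$, which keeps the first $j_u(t_u)$ entries of each $Z^{(u)}$ and is zero elsewhere\;
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
For $0<\epsilon\le1$, Algorithm~\ref{alg:shares} runs in time $O(n\log n+m^3/\epsilon^2)$ and returns $W'\in\Omega(E)$ such that
\[
\|W'-Z\|^2\le\|W-Z\|^2\qquad\text{for every } W\in\Omega\big(E/(1+\epsilon)\big).
\]
This holds for arbitrary nondecreasing costs $c_u$ with $c_u(0)=0$, given as tables.
\end{theorem}

The original statement compares $W'$ with $\proj_{\Omega(E/(1+O(\epsilon)))}(Z)$ and allows time
\[
O\Big(\Big(n+\frac{m^3}{\epsilon^2}\Big)\Lambda\Big),
\qquad \Lambda=\log_2\frac{n\max(A)}{\min(A_+)} .
\]
Since $\Lambda\ge\log_2 n\ge1$, it follows from Theorem~\ref{thm:main}.

\section{Evaluation}

Our subject is the proofs, so we compare arguments and report no experiments. Table~\ref{tab:compare} lists what each proof of the main theorem uses and what it delivers.

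\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{yang2019} & This paper\\
\midrule
Supporting results & Theorem 1, five lemmas, one further theorem & inequality~\eqref{eq:tail}\\
Objects & step functions and their inverses & arrays of length $N+1$\\
Combining the parts & tree of rounded, truncated convolutions & one exact recursion\\
Number of scales & $O(\Lambda)$ & one\\
Layer costs & convex, with two slopes & nondecreasing\\
Budget factor & $1+O(\epsilon)$ & $1+\epsilon$\\
Time & $O((n+m^3/\epsilon^2)\Lambda)$ & $O(n\log n+m^3/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

Three choices account for the saving. Keeping each layer whole removes the knapsack reduction and the weight classes. Indexing the tables by shares of the given budget removes the inversions, the truncations and the scales. Finally, the algorithm solves its restricted problem exactly, so no error has to be tracked through the computation. We round only the energy of the competitor, and only in the analysis.

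The other two proofs also shrink. Theorem~\ref{thm:knapsack} needs no exchange arguments about optimal solutions. For Theorem~\ref{thm:greedy}, one termwise inequality replaces two separate relaxations and the appeal to the solution of the fractional knapsack problem.

\section{Conclusion}

Energy-constrained projection amounts to dividing a budget among layers, each of which is solved by sorting. Restricting the division to $O(m/\epsilon)$ equal shares costs a factor $1+\epsilon$ in the budget and leaves a small problem that can be solved exactly. The guarantee therefore does not depend on the particular hardware model: it only needs the energy to be a sum of nondecreasing layer costs.

\section*{Appendices}

\subsection*{Proof of Theorem~\ref{thm:knapsack}}

\begin{proof}
The weights $A^{(u)}_j$ are nondecreasing in $j$. Hence any $j$ weights of layer $u$ add up to at least $A^{(u)}_1+\dots+A^{(u)}_j=c_u(j)$. Since $c_u$ is nondecreasing, every $\xi$ feasible for~\eqref{eq:knapsack} therefore satisfies
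\begin{equation}\label{eq:mask}
Z\odot\xi\in\Omega(E),\qquad
\|Z\odot\xi-Z\|^2=\|Z\|^2-\langle Z\odot Z,\xi\rangle .
\end{equation}
Conversely, given $W\in\Omega(E)$, let $\xi$ select the first $\|W^{(u)}\|_0$ positions of each layer. Then $\langle A,\xi\rangle=\sum_u c_u(\|W^{(u)}\|_0)\le B$, and $\|Z\odot\xi-Z\|^2\le\|W-Z\|^2$ by~\eqref{eq:tail}. So the minimum in~\eqref{eq:proj} may be taken over the points $Z\odot\xi$ with $\xi$ feasible, and~\eqref{eq:mask} gives the theorem.
\end{proof}

\subsection*{A $(1+\epsilon)$-Approximate Projection: Proof of Theorem~\ref{thm:main}}

This proof uses neither of the other two theorems.

\begin{proof}
\textbf{Energy.} Layer $u$ of $W'$ has at most $j_u(t_u)$ nonzero entries, so its cost is at most $t_u\delta$. The total energy is at most $C+N\delta=E$.

\smallskip\noindent
\textbf{Error.} Let $W\in\Omega(E/(1+\epsilon))$, and put $b_u=c_u(\|W^{(u)}\|_0)$. Since $C\ge0$,
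\[
\sum_u b_u\le\frac{E}{1+\epsilon}-C\le\frac{B}{1+\epsilon}.
\]
Give layer $u$ the number of shares $s_u=\lceil b_u/\delta\rceil$. (If $B=0$, then every $b_u=0$ and we take $s_u=0$.) Since $N\ge m(1+\epsilon)/\epsilon$,
\begin{equation}\label{eq:round}
\sum_u s_u\le\frac{N}{1+\epsilon}+m\le N ,
\end{equation}
so $(s_u)$ is one of the candidates in Line~3. Moreover, $b_u\le s_u\delta$ gives $\|W^{(u)}\|_0\le j_u(s_u)$. By the minimality of $(t_u)$ and then by~\eqref{eq:tail},
\[
\|W'-Z\|^2=\sum_u e_u(t_u)\le\sum_u e_u(s_u)\le\|W-Z\|^2 .
\]

\noindent
\textbf{Time.} Sorting the layers and forming the tail sums in~\eqref{eq:tail} takes $O(n\log n)$. As $j_u(t)$ is nondecreasing in $t$, one scan of each layer performs Line~2 in total time $O(n+mN)$. For Line~3, let $D_u(s)$ be the least value of $e_1(t_1)+\dots+e_u(t_u)$ over nonnegative integers with $t_1+\dots+t_u\le s$. Separating the last variable gives
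\[
D_0(s)=0,\qquad
D_u(s)=\min_{0\le t\le s}\big(D_{u-1}(s-t)+e_u(t)\big)\qquad(0\le s\le N).
\]
We fill this table in time $O(mN^2)$ and recover $(t_u)$ by following the minimizers back from $D_m(N)$. Since $N\le3m/\epsilon$, the total time is $O(n\log n+m^3/\epsilon^2)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:greedy}}

\begin{proof}
We have $W''\in\Omega(E)$ by~\eqref{eq:mask}. If every item fits, then $W''=Z$ and the bound is trivial. Otherwise let $r$ be the item at which the rule stops. Then $A_r>B-\langle A,\tilde\xi\rangle\ge0$, so $\rho=d_r$ is finite.

Selected items have $Z_j^2\ge\rho A_j$, and the others have $Z_j^2\le\rho A_j$. For a solution $\xi^*$ of~\eqref{eq:knapsack}, this gives
\[
(Z_j^2-\rho A_j)(\xi^*_j-\tilde\xi_j)\le0\qquad\text{for every } j.
\]
Put $\Delta=\langle A,\xi^*-\tilde\xi\rangle$. Summing over $j$ and using Theorem~\ref{thm:knapsack}, we obtain
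\[
\|W''-Z\|^2-\|\proj_{\Omega(E)}(Z)-Z\|^2
=\langle Z\odot Z,\xi^*-\tilde\xi\rangle\le\rho\Delta .
\]
Now $\Delta\le B-\langle A,\tilde\xi\rangle<A_r$. Both $\Delta$ and $A_r$ are integer multiples of $\gcd(A)$, so
\[
\Delta\le A_r-\gcd(A)\le\max(A)-\gcd(A).
\]
Finally, $\supp(W'')\le\tilde\xi$ entrywise, so
\[
\Delta\le B-\langle A,\tilde\xi\rangle\le R(W''),
\qquad
0\le\rho=\Top_{\|\tilde\xi\|_0+1}(d)\le\Top_{\|W''\|_0+1}(d).
\]
Both upper bounds on $\Delta$ are nonnegative, and the theorem follows.
\end{proof}

\end{document}
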